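# A Random-Resolution Contextual Bandit Algorithm with Minimax Regret for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Doses, prices and other continuous decisions are often tailored to side information, and usually only the outcome of the chosen decision is observed. For adversarial smooth convex losses, and even for affine losses, the minimax regret against a nonparametric class of policies has been unknown. We determine it for every policy class, up to a factor $\log^2T$, when the losses are smooth and convex and the action space is a smooth convex body or a cube. For Lipschitz gradients and a class with entropy $\varepsilon^{-p}$, the rate is $T^{\max\{(p+2)/(p+4),\,(p-1)/p\}}$. Bandit feedback thus attains the full-information rate exactly when $p\ge4$. For Lipschitz policies, the rate is achieved by binning the contexts with a randomly drawn bin width. We also find the minimax exponent for affine losses on each $\ell_s$ ball, $1<s<\infty$. It has three regimes when $s<2$, which shows that the condition on the action space cannot be dropped.

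## 1 Introduction

Many sequential decisions are quantities: how large a dose to give, or what price to offer. A *policy* maps the available side information, or context, to such a quantity. When little is known about the form of a good policy, it is natural to compete with a nonparametric class, such as all Lipschitz policies, without assuming any model for the outcomes.

Under full information this problem is well understood. Against Lipschitz policies on $[0,1]^d$, the minimax regret is $T^{\max\{1/2,(d-1)/d\}}$ up to logarithms (Hazan and Megiddo, 2007; Rakhlin et al., 2015). Under bandit feedback with convex losses, Cesa-Bianchi et al. (2017) obtained $\tilde O(T^{(d+1)/(d+2)})$ by running a separate bandit algorithm in each small region of the context space. They noted that chaining, which gives the full-information rate, might not be useful here, because bandit regret does not scale with the range of the losses (Gerchinovitz and Lattimore, 2016).

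Later work changed the problem in one of three ways. Foster and Krishnamurthy (2018) used chaining with finitely many actions. Eldowa and Gaillard (2026) allowed two loss evaluations per round. Chen and Gallego (2021) and Akhavan et al. (2024) assumed that the expected loss varies regularly with the context. To our knowledge, $T^{(d+1)/(d+2)}$ remains the best published bound for smooth convex losses with one evaluation per round and no such model.

We close this gap, for Lipschitz policies and for every other policy class. Our algorithm draws one resolution at random and learns at that resolution for the whole game. If the fine details of a policy improve its loss, then by smoothness an exaggerated version of those details improves it much more. A fine-resolution learner collects this larger gain, so it needs to be run only with small probability, and its large regret is discounted by the same probability.

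Section 2 states the problem and the assumptions. Section 3 describes the algorithm. Section 4 gives matching upper and lower bounds and compares them with earlier results. All proofs appear in the supplementary material.

## 2 Choosing a Continuous Action as a Contextual Bandit Problem

The problem is specified by a context space $\mathcal X$, a convex body $\mathcal Y\subset\mathbb R^m$ of actions, a nonempty class $\Pi$ of policies $\pi:\mathcal X\to\mathcal Y$, and a horizon $T$. An oblivious adversary fixes contexts $x_t$ and losses $\ell_t:\mathcal Y\to[0,1]$. In round $t$ the learner sees $x_t$, chooses $Y_t\in\mathcal Y$, and observes only $\ell_t(Y_t)$. Its regret is
$$\mathbb E\sum_{t=1}^T\ell_t(Y_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi(x_t)).$$
No relation between $x_t$ and $\ell_t$ is assumed. Fix $q\in(1,2]$ and put $q^*=q/(q-1)$. Norms are Euclidean unless marked otherwise.

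**Assumption 1 (Smooth losses).** Each loss is differentiable, with $\|\nabla\ell\|\le1$ and $\|\nabla\ell(y)-\nabla\ell(y')\|\le\|y-y'\|^{q-1}$.

**Assumption 2 (Smooth action space).** Up to translation, $\mathcal Y$ is a product of one or more convex bodies. Each contains the origin in its interior, and its gauge has a locally $(q-1)$-Hölder gradient away from the origin.

Intervals, cubes, ellipsoids and $\ell_s$ balls with $s\ge q$ satisfy Assumption 2.

We write $L=1+\log T$. The positive constants $c,C$ may change from line to line. They depend only on $\mathcal Y$ and $q$, and, where these appear, on $d$ and the parameters of Assumption 3 below.

### 2.1 The Size of a Policy Class

Consider a binary tree of depth $n$ whose nodes are labelled by a context $x$ and two actions $a_+,a_-$ with $\|a_+-a_-\|\ge4\varepsilon$. The tree is *$\varepsilon$-shattered* if, for each path $\sigma\in\{\pm1\}^n$, some $\pi_\sigma\in\Pi$ satisfies $\|\pi_\sigma(x)-a_{\sigma_i}\|\le\varepsilon$ at the $i$th node of the path, for all $i$.

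Let $n(\varepsilon)$ be the largest depth $n\le T$ of such a tree, and put $h(\varepsilon)=n(\varepsilon)/T$. This is a vector-valued form of the gapped sequential fat-shattering dimension of Jia et al. (2025).

A *predictor* is a rule that maps $x_1,\dots,x_t$ to an action. The next lemma follows the expert constructions of Ben-David et al. (2009) and Rakhlin et al. (2015).

**Lemma 1.** For $1/T\le\varepsilon\le1$ there is a set $\mathcal F(\varepsilon)$ of predictors with $\log|\mathcal F(\varepsilon)|\le CL\,n(\varepsilon)$ and the following property. For every $\pi\in\Pi$ and every context sequence, some member is within $5\varepsilon$ of $\pi(x_t)$ in all rounds.

## 3 Competing with the Best Policy: the Random-Resolution Algorithm

The algorithm has one parameter, a target regret per round $\gamma\in[1/T,1]$. Table 1 lists the quantities derived from it.

| Notation | Description |
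|---|---|
| $\varepsilon_k=2^{-k}\gamma^{1/q}$ | resolution of level $k=0,\dots,I$ |
| $I$ | largest $k$ with $\varepsilon_k\ge\gamma$ |
| $P_k=2^{-kq^*}$ for $k\ge1$, and $P_0=1-\sum_{k=1}^IP_k$ | probability of level $k$ |
| $\theta_k=(\gamma/\varepsilon_k)^{1/(q-1)}$ | size of an exaggerated detail at level $k$ |

*Table 1: Quantities used by the algorithm.*

For $k\ge1$ we have $\theta_k=\varepsilon_k/P_k$. For all $k$,
$$\varepsilon_k\le\varepsilon_0\le\theta_k\le1,\qquad P_k\theta_k^q\le\gamma,\qquad I+1\le CL.\tag{1}$$

**Extrapolation.** The main step replaces an action $y$ by a lottery. The $k$th outcome of the lottery requires knowledge of $y$ only to resolution $\varepsilon_k$.

**Lemma 2.** Under Assumption 2 there are maps $b_k:\mathcal Y^{k+1}\to\mathcal Y$, $0\le k\le I$, with the following property. Let $y,y_0,\dots,y_I\in\mathcal Y$ satisfy $\|y_j-y\|\le5\varepsilon_j$ for all $j$. Then the points $b_k=b_k(y_0,\dots,y_k)$ satisfy $\|b_k-y\|\le C\theta_k$, and
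$$\sum_{k=0}^IP_k\,\ell(b_k)\le\ell(y)+CL\gamma$$
for every loss satisfying Assumption 1, convex or not.

Dividing a random term of a telescoping sum by its probability is a device from unbiased simulation (Rhee and Glynn, 2015). Here the result must also be a feasible action, and it is evaluated by a nonlinear loss.

**Learning at one level.** Let $\mathcal B_k$ consist of the predictors $b_k(f_0,\dots,f_k)$ with $f_j\in\mathcal F(\varepsilon_j)$. This set is finite, so the following lemma applies to it.

**Lemma 3.** For every finite set $\mathcal F$ of predictors, some bandit algorithm has regret at most $C\sqrt{LT\log|\mathcal F|}$ against $\mathcal F$ on all sequences of convex 1-Lipschitz losses.

Lemma 3 is a contextual version of known information-theoretic bounds (Russo and Van Roy, 2016; Bubeck et al., 2015; Bubeck and Eldan, 2016; Lattimore, 2020). We include a short proof for fixed $m$.

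> **Algorithm 1: Random resolution**
>
> **Inputs:** $T$, $\Pi$, $q$, $\gamma$.
>
> **Initialization:** Draw $K$ once, with $\mathbb P(K=k)=P_k$. Start a bandit learner for $\mathcal B_K$.
>
> **For** $t=1,\dots,T$: pass $x_t$ to that learner, play its action $Y_t$, and return $\ell_t(Y_t)$ to it.

Fix $\pi$ and the adversary's sequence, and let $f_j\in\mathcal F(\varepsilon_j)$ approximate $\pi$ as in Lemma 1. Suppose that the level-$k$ learner has regret at most $R_k$ against $b_k(f_0,\dots,f_k)$. The losses do not depend on $K$, so averaging over $K$ and applying Lemma 2 in each round gives
$$\mathbb E\sum_t\ell_t(Y_t)-\sum_t\ell_t(\pi(x_t))\le\sum_{k=0}^IP_kR_k+CL\gamma T.\tag{2}$$
By (1), level $k$ can afford regret of order $\theta_k^qT$.

## 4 Regret Analysis for the Random-Resolution Algorithm

We first treat convex losses and an arbitrary policy class. We then give a simple implementation for Lipschitz policies, and finally turn to affine losses.

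### 4.1 Minimax Regret for Every Policy Class

Let $V_T(\Pi)$ be the minimax regret over convex losses satisfying Assumption 1. Define
$$\Gamma=\sup_{\varepsilon>0}\ \min\Big\{h(\varepsilon)^{1/2},\ \varepsilon\,h(\varepsilon)^{(q-1)/(2q)}\Big\}.$$

**Theorem 1 (Characterization of the minimax regret).** Under Assumption 2, for every $\Pi$ and $T$,
$$c\,T\Gamma\le V_T(\Pi)\le CL^2\,(T\Gamma+1).$$
The constants do not depend on $\Pi$ or $\mathcal X$.

For $q=2$, the rate is $\sup_\varepsilon\min\{\sqrt{Tn(\varepsilon)},\ \varepsilon\,T^{3/4}n(\varepsilon)^{1/4}\}$. To obtain explicit exponents, we use the following condition.

**Assumption 3 (Class of dimension $p>0$).**

(a) $n(\varepsilon)\le C\varepsilon^{-p}$.

(b) For all small $\varepsilon$ there are $\lceil c\varepsilon^{-p}\rceil$ contexts $x^{(i)}$ with this property: whenever $w\pm\varepsilon v\in\mathcal Y$ and $\|v\|\le2$, every sign pattern $\pi(x^{(i)})=w+\sigma_i\varepsilon v$ is realized in $\Pi$.

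The assumption holds with $p=d/\beta$ for the maps $[0,1]^d\to\mathcal Y$ that have $\beta$-Hölder norm at most one after subtracting a constant. It holds with $p=d$ for the 1-Lipschitz maps. For (a), a shattered tree of depth $n$ gives $2^n$ policies that are $2\varepsilon$-separated in the supremum norm, and the entropy in that norm is $O(\varepsilon^{-p})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For (b), use disjoint bumps of width of order $\varepsilon^{1/\beta}$.

**Corollary 1.** Under Assumptions 2 and 3,
$$V_T(\Pi)=\tilde\Theta\Big(T^{\max\left\{\frac{p+q}{p+2q},\ \frac{p-1}{p}\right\}}\Big).$$
For $q=2$, the lower bound already holds for losses $\kappa\|y-a_t\|^2+c_t$ with a fixed $\kappa>0$.

Thus neither strong convexity nor additional derivatives improve the exponent for $q=2$. The full-information exponent is attained exactly when $p\ge2q^*$.

### 4.2 Lipschitz Policies and General Feedback

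For Lipschitz policies, the sets $\mathcal B_k$ need not be constructed. Draw $K$ as before, partition $[0,1]^d$ into dyadic cubes of diameter in $(\varepsilon_K/2,\varepsilon_K]$, and run a context-free algorithm separately in each cube. This reduction does not use convexity or any particular form of feedback.

**Theorem 2 (Random bin width).** Let Assumptions 1 and 2 hold. Suppose that, for the given losses and feedback, a context-free algorithm has regret at most $AN^{1-\alpha}$ after every number $N\le T$ of rounds, where $0<\alpha<1$. With
$$\gamma=\max\{T^{-\alpha q/(q+\alpha d)},\ T^{-1/d}\},$$
the binned algorithm has regret at most $C(1+A)L\gamma T$ against the 1-Lipschitz policies on $[0,1]^d$.

For bounded convex losses, the polynomial-time bandit algorithm of Bubeck et al. (2017) has regret $\mathrm{poly}(m,\log N)\sqrt N$. With the doubling trick it gives $\alpha=1/2$, and Theorem 2 attains the optimal rate of Corollary 1.

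Theorem 2 also covers nonconvex losses on $[0,1]^m$. By unbiased rounding, restricting to a grid of mesh $w$ costs $O(w^q)$ per round. Exp3 on the grid has regret $\tilde O(\sqrt{Nw^{-m}})$ (Auer et al., 2002), which gives $\alpha=q/(2q+m)$. For $q=2$ and $d\ge m+4$, the regret is therefore $\tilde O(T^{(d-1)/d})$, which is optimal even under full information.

### 4.3 Affine Losses

Affine losses have no curvature, but the boundary of the action space can supply it.

**Theorem 3 (Affine losses on $\ell_s$ balls).** Let $\mathcal Y$ be the unit $\ell_s$ ball in $\mathbb R^m$, where $m\ge2$ and $1<s<\infty$, and put $q=\min\{s,2\}$. Under Assumption 3, the minimax regret over 1-Lipschitz affine losses is
$$\tilde\Theta\Big(T^{\max\left\{\frac{p+2}{p+4},\ \frac{p+2q-2}{p+3q-2},\ \frac{p-1}{p}\right\}}\Big).$$
The upper bound holds for every action space satisfying Assumption 2 and needs only Assumption 3(a).

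For $s<2$, the three terms dominate on $p\le2$, on $2\le p\le2+q^*$, and on $p\ge2+q^*$, respectively. Table 2 gives the exponents for Lipschitz policies.

| | $d=1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| Bandit upper bound of Cesa-Bianchi et al. (2017) | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 | 7/8 |
| Minimax, smooth convex losses, $q=2$ | 3/5 | 2/3 | 5/7 | 3/4 | 4/5 | 5/6 |
| Minimax, affine losses on the $\ell_{3/2}$ ball | 3/5 | 2/3 | 8/11 | 10/13 | 4/5 | 5/6 |
| Minimax, full information | 1/2 | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 |

*Table 2: Exponent of $T$ in the regret against Lipschitz policies on $[0,1]^d$.*

Affine losses satisfy Assumption 1 with $q=2$, yet the third row exceeds the second at $d=3$ and $d=4$. Theorem 1 is therefore false without a condition on the action space.

Our bounds differ from the closest earlier ones in three respects. First, the algorithm of Section 4.2 is essentially that of Cesa-Bianchi et al. (2017) with a random bin width, and it improves their exponent in every dimension when the losses are smooth. Second, Foster and Krishnamurthy (2018) obtained the upper exponent $\max\{(p+2)/(p+4),\,p/(p+1)\}$ for finitely many actions. Our upper bound for affine losses with $p\le2$ adapts their approach. For $p>2$, extrapolation gives an exponent strictly below $p/(p+1)$ on smooth action spaces. Lastly, Chen and Gallego (2021) obtained the exponent $(d+2)/(d+4)$ in a stochastic pricing model. Corollary 1 shows that for smooth convex losses this exponent needs no model when $d\le4$, and is unattainable without one when $d>4$.

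## 5 Conclusion

We characterized the minimax regret of contextual bandits with smooth convex losses for every policy class, and found the exact exponents for affine losses on $\ell_s$ balls. The new upper bounds come from choosing the resolution at random.

Several questions remain. First, the guarantees concern expected regret against an oblivious adversary. Inequality (2) averages over a single initial draw and gives no high-probability bound. Second, we treat the action dimension as fixed, and our proof of Lemma 3 has constants exponential in $m$. Third, the algorithm for a general policy class is not computationally efficient. Finally, we have not determined the rate for nonlinear losses that are smoother than the boundary of the action space.

# Supplementary Material

## A Proof of Lemma 1

Partition $\mathcal Y$ into at most $(C/\varepsilon)^m$ cells, each within $\varepsilon$ of a center in $\mathcal Y$. If $n(\varepsilon)=T$, take all sequences of centers as the predictors.

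Otherwise, for $F\subset\Pi$ let $\dim F$ be the largest depth of a tree that is $\varepsilon$-shattered by $F$, with $\dim\emptyset=-1$. Let $F_{x,a}$ be the set of $\pi\in F$ such that $\pi(x)$ lies in the cell with center $a$.

A predictor is specified by a list of at most $n(\varepsilon)$ pairs (round, center), with distinct rounds. It starts with $F=\Pi$. In an unlisted round it outputs a center $a$ maximizing $\dim F_{x_t,a}$. In a listed round it outputs the listed center $a'$ and replaces $F$ by $F_{x_t,a'}$. There are at most $(1+T(C/\varepsilon)^m)^{n(\varepsilon)}$ lists.

Given $\pi$, list a round whenever the center $a'$ of the cell containing $\pi(x_t)$ is at distance at least $4\varepsilon$ from the maximizer $a$. The error is then at most $5\varepsilon$ in every round, and $\pi$ stays in $F$.

In a listed round, $\dim F_{x_t,a'}<\dim F$. Otherwise both $F_{x_t,a}$ and $F_{x_t,a'}$ would have dimension $\dim F$, and joining their trees under the root $(x_t,a,a')$ would give a deeper shattered tree. Hence at most $n(\varepsilon)$ rounds are listed. ∎

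## B Proof of Lemma 2

We construct the maps so that
$$\|b_k-y\|\le C\theta_k,\qquad\Big\|\sum_kP_kb_k-y\Big\|\le CL\gamma.\tag{3}$$
This suffices. Assumption 1 gives $\ell(b_k)\le\ell(y)+\langle\nabla\ell(y),b_k-y\rangle+\|b_k-y\|^q$, and averaging over $k$ with (1) and (3) proves the lemma. Property (3) passes to products, so we may assume that $\mathcal Y$ has one factor. Let $\nu$ be its gauge and $\Lambda$ the Lipschitz constant of $\nu$.

**Step 1: make the gauge nonincreasing.** Put
$$s_k=\min\Big\{1,\ \min_{j\le k}\big(\nu(y_j)+5\Lambda\varepsilon_j\big)\Big\},\qquad z_k=s_k\,\frac{y_k}{\nu(y_k)}.$$
If $y_k=0$, replace $y_k/\nu(y_k)$ by a fixed boundary point. Then $\nu(z_k)=s_k\le1$ is nonincreasing in $k$. Also $\nu(y)\le s_k\le\nu(y)+10\Lambda\varepsilon_k$, so $|s_k-\nu(y_k)|\le C\varepsilon_k$. Hence $\|z_k-y\|\le C\varepsilon_k$.

**Step 2: extrapolate.** Put
$$\tilde b_0=z_0,\qquad\tilde b_k=z_0+\frac{z_k-z_{k-1}}{P_k}\quad(k\ge1).$$
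Then $\sum_kP_k\tilde b_k=z_I$, which is within $C\varepsilon_I\le C\gamma$ of $y$. For $k\ge1$, the points $z_0,z_{k-1},z_k,\tilde b_k$ all lie in a ball $U$ of radius $C\theta_k$ about $y$.

**Step 3: restore feasibility.** We claim that $\nu(\tilde b_k)\le1+C\theta_k^q$. This is clear for $k=0$. It is also clear when $\theta_k$ exceeds a small constant, because $\nu(\tilde b_k)\le1+C\theta_k$. If $\theta_k$ is small and $\nu(y)\le1/2$, then $U\subset\mathcal Y$.

In the remaining case, $1/4\le\nu\le2$ on $U$, so $\|\nabla\nu-\nabla\nu(y)\|\le C\theta_k^{q-1}$ on $U$. With $v=z_k-z_{k-1}$, Step 1 gives
$$0\ge\nu(z_k)-\nu(z_{k-1})\ge\langle\nabla\nu(y),v\rangle-C\theta_k^{q-1}\|v\|.$$
Therefore
$$\nu(\tilde b_k)-\nu(z_0)\le\frac{\langle\nabla\nu(y),v\rangle+C\theta_k^{q-1}\|v\|}{P_k}\le C\theta_k^{q-1}\frac{\varepsilon_k}{P_k}=C\theta_k^q,$$
which proves the claim.

Set $b_k=\tilde b_k/\max\{1,\nu(\tilde b_k)\}$. This point lies in $\mathcal Y$ for all inputs and depends only on $y_0,\dots,y_k$. By the claim, $\|b_k-\tilde b_k\|\le C\theta_k^q$. Together with Step 2 and (1), this gives (3). ∎

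## C Proof of Lemma 3

The next lemma simplifies, for fixed $m$, the level-set argument of Lattimore (2020). The sampling rule is inverse-gap weighting (Abe and Long, 1999).

**Lemma 4.** Let $\bar f:\mathcal Y\to[0,1]$ be continuous and convex, and let $0<\mu\le1$. There is a finitely supported random action $Y$ such that every continuous convex $f:\mathcal Y\to[0,1]$ satisfies
$$\mathbb E\bar f(Y)-\min f\le2\mu+\frac{C\log(2/\mu)}{\mu}\,\mathbb E\big(f(Y)-\bar f(Y)\big)^2.$$

*Proof.* Subtract $\min\bar f$ from both functions, and let $y^*$ minimize $\bar f$. Put $r=1/(m+1)$.

For $\eta\in\{1,1/2,1/4,\dots\}$ with $\eta\ge r\mu/40$, let $K_\eta=\{y\in\mathcal Y:\bar f(y)\le\eta\}$. Let $\|\cdot\|_\eta$ be the norm with unit ball $K_\eta-K_\eta$. Convexity gives $K_{2\eta}-y^*\subset2(K_\eta-y^*)$, so $\|\cdot\|_\eta\le2\|\cdot\|_{2\eta}$.

The centroid $z_\eta$ of $K_\eta$ satisfies Minkowski's inclusion $-(K_\eta-z_\eta)\subset m(K_\eta-z_\eta)$. Hence $K_\eta$ contains the $\|\cdot\|_\eta$-ball of radius $r$ about $z_\eta$.

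Let $S_\eta$ consist of $z_\eta$ and an $(r/8)$-net of $\partial K_\eta$ in this norm, with $|S_\eta|\le C$. Comparing support functions shows that the convex hull of $S_\eta$ contains the ball of radius $r/2$ about $z_\eta$. Writing $e_\eta=\max_{S_\eta}|f-\bar f|$, we obtain
$$f(z')\le\eta+e_\eta\quad\text{whenever }\|z'-z_\eta\|_\eta\le r/2.\tag{4}$$

Let $y$ minimize $f$, write $f(y)=-\Delta$, and suppose that $\Delta\ge\mu$. We show that $e_\eta\ge c(\Delta+\eta)$ for some $\eta$. Let $\eta_0$ be the largest level not exceeding $r\Delta/20$.

*Case 1: $\|y-y^*\|_{\eta_0}\le3$.* Take $\eta=\eta_0$ and $z=z_\eta$, so that $\|y-z\|_\eta\le4$. With $z'=z-(r/8)(y-z)$, we have $z=\lambda y+(1-\lambda)z'$ for some $\lambda\ge r/9$. By (4),
$$-e_\eta\le f(z)\le-r\Delta/9+\eta+e_\eta.$$
Since $\eta\le r\Delta/20$, this gives $e_\eta\ge c(\Delta+\eta)$.

*Case 2: $\|y-y^*\|_{\eta_0}>3$.* Take the largest $\eta$ with $\|y-y^*\|_\eta>3$. Since $K_1=\mathcal Y$, we have $\eta<1$, and so $\|y-y^*\|_\eta\le6$. With $z=z_\eta$, it follows that $2\le\|y-z\|_\eta\le7$.

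The segment from $z$ to $y$ therefore meets $\partial K_\eta$ at $z+\lambda(y-z)$ for some $\lambda\in[r/7,1/2]$. A nearest net point can be written as $w=\lambda y+(1-\lambda)z'$ with $\|z'-z\|_\eta\le r/4$. The point $z'$ is interior to $\mathcal Y$, so $w$ is too. Since $w\in\partial K_\eta$, continuity forces $\bar f(w)=\eta$. By (4),
$$\eta-e_\eta\le f(w)\le-\lambda\Delta+(1-\lambda)\eta+e_\eta,$$
and so $e_\eta\ge\lambda(\Delta+\eta)/2$.

Let $S=\bigcup_\eta S_\eta$, so that $|S|\le C\log(2/\mu)$. In both cases some $w\in S$ satisfies $|f(w)-\bar f(w)|\ge c(\Delta+\bar f(w))$.

Give each $w\in S$ probability $\mu/\big(|S|(\mu+\bar f(w))\big)$, and put the remaining mass on $y^*$. This distribution does not depend on $f$. It satisfies $\mathbb E\bar f(Y)\le\mu$ and, when $\Delta\ge\mu$,
$$\mathbb E\big(f(Y)-\bar f(Y)\big)^2\ge c\mu\Delta/|S|.$$
The lemma follows. When $\Delta<\mu$, its left side is at most $2\mu$. ∎

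*Proof of Lemma 3.* Assume $|\mathcal F|\ge2$ and $\mu:=\sqrt{L\log|\mathcal F|/T}\le1$, since otherwise the claim is trivial.

Fix a finite $(1/T)$-net of $\mathcal Y$. Consider the game in which the learner sees the predictors' outputs rounded to the net, plays in the net, and observes a Bernoulli variable with mean $\ell_t(Y_t)$. The original learner can simulate this game, and rounding changes the comparator's total loss by at most one.

The learner now has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayes regret under every finitely supported prior on the rounded outputs, the losses and the index $J$ of the comparator.

In round $t$, condition on everything the learner has seen. Let $\bar f$ be the conditional mean of $\ell_t$, and let $f_j$ be its conditional mean given also $J=j$. Both are convex and 1-Lipschitz. Play the action of Lemma 4, rounded to the net. The comparator's conditional expected loss is at least $\mathbb E\min f_J$, so the conditional regret of the round is at most
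$$2\mu+\frac1T+\frac{CL}{\mu}\Big(\mathbb E\big(f_J(Y_t)-\bar f(Y_t)\big)^2+\frac1{T^2}\Big).$$
By Pinsker's inequality, the expectation in this display is at most half the conditional mutual information between $J$ and the pair (action, feedback). By the chain rule, these informations sum in expectation to at most $\log|\mathcal F|$. The total regret is thus at most $C(\mu T+L\log|\mathcal F|/\mu)$. ∎

## D Proof of Theorem 1

### D.1 Proof of the upper bound

Run Algorithm 1 with $\gamma=\max\{\Gamma,1/T\}$. By the definition of $\Gamma$, each $j$ satisfies at least one of
$$h(\varepsilon_j)^{1/2}\le\gamma\le\theta_j^q,\qquad h(\varepsilon_j)^{1/2}\le(\gamma/\varepsilon_j)^{q^*}=\theta_j^q.$$
The $\theta_j$ grow geometrically, so Lemma 1 gives
$$\log|\mathcal B_k|\le CLT\sum_{j\le k}\theta_j^{2q}\le CLT\theta_k^{2q}.$$
Lemma 3 then gives $R_k\le CL\theta_k^qT$. By (1) and (2), the regret is at most $CL^2\gamma T$. ∎

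### D.2 Proof of the lower bound

As in Shamir (2013), we arrange that informative actions are costly. The learner may play far from every policy in $\Pi$, so we must also show that no information it acquires can repay its cost.

**Lemma 5.** Let $1\le n\le T$, $N=\lfloor T/n\rfloor$ and $a,a',\Delta>0$. Suppose that each node of a binary tree of depth $n$ carries a context $x$ and functions $g,u$ on $\mathcal Y$ such that:

1. the functions $\frac12+g\pm u+\xi$ are admissible losses for all constants $|\xi|\le\frac14$;
2. $u^2\le ag$, and $Mu\le g/2+a'M^2$ for all $M\in[-1,1]$;
3. for each path $\sigma$, some $\pi_\sigma\in\Pi$ satisfies $(\sigma_iu-g)(\pi_\sigma(x))\ge\Delta$ at the $i$th node, for all $i$.

If $768\,aa'N\le1$, then the minimax regret is at least $T\Delta/2$.

The first inequality in condition 2 implies the second with $a'=a/2$.

*Proof.* Draw $\sigma$ uniformly. In the $i$th block of $N$ rounds, present the context of the $i$th node and the losses $\frac12+g-\sigma_iu+\xi_t$. The $\xi_t$ are independent with density $\varphi(\xi)=96(\frac14-|\xi|)_+^2$, for which $\int((\sqrt\varphi)')^2=48$. Leftover rounds have constant losses.

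Fix a block $i$. Let $M_t$ be the conditional mean of $\sigma_i$ given $\sigma_1,\dots,\sigma_{i-1}$, the learner's random seed and the observations before round $t$. It is a martingale that equals zero at the start of the block.

Let $\varphi_\pm$ be the densities of the next observation given $\sigma_i=\pm1$. They are translates of $\varphi$ that lie $2|u(Y_t)|$ apart. With $\omega=(1+M_t)/2$, Bayes' rule shows that the conditional variance of $M_{t+1}$ is
$$4\omega^2(1-\omega)^2\int\frac{(\varphi_+-\varphi_-)^2}{\omega\varphi_++(1-\omega)\varphi_-}
\le\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}
\le2\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\le384\,u(Y_t)^2.$$
Let $W=\sum_t\mathbb Eg(Y_t)\ge0$, where the sum is over the block. Then $\mathbb EM_t^2\le384\,aW$ throughout the block, and
$$\sum_t\mathbb E\big[g(Y_t)-M_tu(Y_t)\big]\ge\frac W2-384\,aa'NW\ge0.$$
The learner's expected loss in the block is therefore at least $N/2$. That of $\pi_\sigma$ is at most $N/2-N\Delta$. Since $nN\ge T/2$, some realization of the sequence forces regret at least $T\Delta/2$. ∎

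Now take an $\varepsilon$-shattered tree of depth $n=n(\varepsilon)\ge1$, and put $\theta=N^{-1/(2q)}$. At a node, write $a_\pm=w\pm\rho v$ with $\|v\|=1$ and $\rho\ge2\varepsilon$. Put
$$R=\max\{\theta,2\rho\},\qquad\tau(y)=\langle y-w,v\rangle/R.$$
Let $H(\tau)=\tau^2/2$ for $|\tau|\le2$, and $H(\tau)=2|\tau|-2$ otherwise. For a small constant $\kappa$, define $g$ and $u$ by
$$g(y)\mp u(y)=\kappa\theta^q\big(H(\tau(y)\mp1)-\tfrac12\big).$$

*Condition 1.* Both functions are convex and vanish at $w$. Their gradients have norm at most $2\kappa\theta^{q-1}\le2\kappa$. Between $y$ and $y'$, their gradients differ by at most
$$\kappa\theta^{q-1}\min\{4,\|y-y'\|/\theta\}\le4\kappa\|y-y'\|^{q-1}.$$
The losses are therefore admissible for small $\kappa$.

*Condition 2.* If $|\tau|\le1$, then $g=\kappa\theta^q\tau^2/2$ and $u=\kappa\theta^q\tau$. Otherwise $g\ge\kappa\theta^q/2$ and $|u|\le2\kappa\theta^q$. We may thus take $a=8\kappa\theta^q$ and $a'=a/2$. Then $aa'N=32\kappa^2$, which is small enough.

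*Condition 3.* We have $\sigma_i\tau(\pi_\sigma(x))\in[\rho/(2R),3/4]$. Hence
$$(\sigma_iu-g)(\pi_\sigma(x))\ge\kappa\theta^q\frac{\rho}{4R}\ge\frac\kappa8\min\{\theta^q,\varepsilon\theta^{q-1}\}.$$

Finally, $\theta^{2q}=1/N\ge h(\varepsilon)$. Applying Lemma 5 and taking the supremum over $\varepsilon$ gives $V_T(\Pi)\ge cT\Gamma$. ∎

## E Proof of Corollary 1

Assumption 3 gives $h(\varepsilon)\le C\min\{1,\varepsilon^{-p}/T\}$, with a matching lower bound for small $\varepsilon$. Put $\varepsilon'=T^{-1/(p+2q)}$ and $\varepsilon''=T^{-1/p}$.

For $\varepsilon\ge\varepsilon'$, the first term in the definition of $\Gamma$ is at most $C(\varepsilon')^q$. For $\varepsilon\le\varepsilon''$, the second term is at most $\varepsilon''$. In between, $\varepsilon(\varepsilon^{-p}/T)^{(q-1)/(2q)}$ is a monotone function of $\varepsilon$ with endpoint values $(\varepsilon')^q$ and $\varepsilon''$. Both orders are attained, at $\varepsilon'$ and $\varepsilon''$. Hence $\Gamma\asymp\max\{T^{-q/(p+2q)},T^{-1/p}\}$ for large $T$, and Theorem 1 applies.

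For quadratic losses, use $n=\min\{T,\lceil c\varepsilon^{-p}\rceil\}$ of the contexts in Assumption 3(b). Fix an interior point $w$ and a unit vector $v$. With $\theta=N^{-1/4}$, take
$$g(y)=\kappa\|y-w\|^2,\qquad u(y)=2\kappa\theta\langle y-w,v\rangle.$$
If $\varepsilon\le\theta$, Lemma 5 applies with $a=4\kappa\theta^2$, $a'=a/2$ and $\Delta=\kappa\theta\varepsilon$.

Let $c_0$ be a small constant. The choice $\varepsilon=c_0T^{-1/(p+4)}$ gives $\theta\ge\varepsilon$ and regret at least $cT^{(p+2)/(p+4)}$. The choice $\varepsilon=c_0T^{-1/p}$ gives $\theta=1$ and regret at least $cT^{(p-1)/p}$. ∎

## F Proof of Theorem 2

Fix a 1-Lipschitz policy $\pi$. Let $y_j(x)$ be its value at the center of the level-$j$ cube containing $x$, so that $\|y_j(x)-\pi(x)\|\le\varepsilon_j$. The partitions are nested, so $b_k(y_0(x),\dots,y_k(x))$ is constant on each level-$k$ cube.

There are at most $C\varepsilon_k^{-d}$ such cubes. Summing the context-free guarantees and using concavity, we obtain (2) with
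$$R_k\le CAT(\varepsilon_k^{-d}/T)^\alpha.$$
It remains to check that $(\varepsilon_k^{-d}/T)^\alpha\le\theta_k^q$. Both sides are constant multiples of powers of $\varepsilon_k$, so it suffices to check the endpoints
$$(\varepsilon,\theta)=(\gamma^{1/q},\gamma^{1/q})\quad\text{and}\quad(\varepsilon,\theta)=(\gamma,1).\tag{5}$$
There the inequality reads $\gamma\ge T^{-\alpha q/(q+\alpha d)}$ and $\gamma\ge T^{-1/d}$, respectively. Both hold, so (1) and (2) complete the proof. ∎

## G Proof of Theorem 3

### G.1 Proof of the upper bound

We combine the tree of learners of Cesa-Bianchi et al. (2017) with the loss estimator of Dani et al. (2007). As in Foster and Krishnamurthy (2018), only the fine scales rely on forced exploration for their variance bound.

**Lemma 6.** Let $0<G\le1$, let $\mathcal F_1,\dots,\mathcal F_J$ be finite sets of predictors, and let $\rho_1,\dots,\rho_{J-1}\ge G$. Suppose that
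$$\log|\mathcal F_1|\le AG^2T,\qquad\rho_j^2\log|\mathcal F_{j+1}|\le AG^3T\quad(j<J).$$
For affine losses, some algorithm has regret at most $CJ(1+A)GT$ against every $f_J\in\mathcal F_J$ with the following property: for each $j<J$, some $f_j\in\mathcal F_j$ is within $\rho_j$ of $f_J$ in all rounds.

*Proof.* Form the tree whose depth-$j$ nodes are the tuples $(f_1,\dots,f_j)$, and put $\rho_J=0$. In each round, a leaf considers the nested sets
$$\{y\in\mathcal Y:\|y-f_i\|\le\rho_i\text{ for all }i\le j\},\qquad j=1,\dots,J,$$
and outputs the point of least norm in the last nonempty one. Two leaves below the same depth-$j$ node, $j\ge1$, have outputs within $2\rho_j$. The leaf described in the lemma outputs $f_J$.

Each internal node keeps exponential weights on its children and outputs the weighted average of their outputs. With probability $1-G/2$, the learner draws a child of the root according to its weight and plays that child's output. Otherwise it plays a uniformly chosen vertex of a fixed nondegenerate simplex in $\mathcal Y$. Its expected loss exceeds the loss of the root's output by at most $G$.

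Let $\phi(y)=(1,y)$ and $\Sigma_t=\mathbb E_t[\phi(Y_t)\phi(Y_t)^\top]$, where $\mathbb E_t$ conditions on the past. The least eigenvalue of $\Sigma_t$ is at least $cG$. All nodes update with the unbiased affine estimate
$$\hat\ell_t(y)=\phi(y)^\top\Sigma_t^{-1}\phi(Y_t)\,\ell_t(Y_t).$$
It satisfies
$$|\hat\ell_t(y)|\le\frac CG,\qquad|\hat\ell_t(y)-\hat\ell_t(y')|\le\frac{C\|y-y'\|}G,\qquad\mathbb E_t\big(\hat\ell_t(y)-\hat\ell_t(y')\big)^2\le\frac{C\|y-y'\|^2}G.$$
Moreover, $\mathbb E_t\hat\ell_t(y)^2\le\phi(y)^\top\Sigma_t^{-1}\phi(y)$, and the weighted average of this quantity over the root's children is at most $2(m+1)$.

We use the standard bound for exponential weights $Q_t$ with rate $\eta$ on $n$ experts. If their losses satisfy $\eta|X_t(i)|\le1$, the regret is at most
$$\frac{\log n}{\eta}+\eta\sum_{t,i}Q_t(i)X_t(i)^2.$$
At the root take $\eta=cG$. At depth $j\ge1$ take $\eta=cG^2/\rho_j^2$, and subtract the node's own estimated loss from those of its children, which does not change the weights. The range condition holds for small $c$ because $\rho_j\ge G$.

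Each node then has expected regret at most $C(1+A)GT$ against any fixed child. The comparator's path is deterministic, so summing along it proves the lemma. ∎

*The case $p\le2$.* Put $G=T^{-2/(p+4)}$. Use the sets $\mathcal F(\varepsilon)$ at the scales $\sqrt G,\sqrt G/2,\dots$, ending at a scale in $[G,2G)$. Let $\rho_j$ be ten times the $j$th scale. Lemma 1 gives
$$\log|\mathcal F_1|\le CLG^{-p/2}=CLG^2T,\qquad\rho_j^2\log|\mathcal F_{j+1}|\le CLG^{1-p/2}=CLG^3T.$$
The last set approximates each policy within $10G$. By Lemma 6, the regret is at most $CL^2T^{(p+2)/(p+4)}$.

*The case $p>2$.* Run Algorithm 1 with $\gamma=\max\{T^{-q/(p+3q-2)},T^{-1/p}\}$. At level $k$, use Lemma 6 with $G=\theta_k^q$ and the following sets, in order:

- one constant predictor, with radius $C$;
- the sets $\mathcal F(2^{-i})$ for $1\ge2^{-i}\ge\theta_k$, with radii $C2^{-i}$;
- the set $\mathcal B_k$.

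The comparator in (2) is within $C\theta_k$ of $\pi$ by Lemma 2, so it has the property required in Lemma 6.

We have $\log|\mathcal F(2^{-i})|\le CL2^{ip}$ and $\log|\mathcal B_k|\le CL\varepsilon_k^{-p}$. Since $p>2$ and $\varepsilon_k\le\theta_k$, every product $\rho_j^2\log|\mathcal F_{j+1}|$ is at most $CL\theta_k^2\varepsilon_k^{-p}$. This is at most $CLG^3T$ provided that
$$\varepsilon_k^p\,\theta_k^{3q-2}\,T\ge1.$$
By the choice of $\gamma$, the last inequality holds at both endpoints in (5), and hence for all $k$. Thus $R_k\le CL^2\theta_k^qT$, and (2) bounds the regret by $CL^3\gamma T$. ∎

### G.2 Proof of the lower bound

For each $r\in\{q,2\}$, we use affine functions $g_0,u_0$ and a vector $v$ with $\|v\|\le2$ that have two properties. First, $g_0\ge c|u_0|^r$ on $\mathcal Y$. Second, for each small $\varepsilon$ there is a point $w$ with
$$w\pm\varepsilon v\in\mathcal Y,\qquad u_0(w\pm\varepsilon v)=\pm\varepsilon,\qquad g_0(w\pm\varepsilon v)\le C_1\varepsilon^r.$$

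In this subsection $y_1,y_2$ denote coordinates and $e_1,e_2$ the corresponding basis vectors. For $r=s<2$, take
$$g_0=1-y_1,\qquad u_0=y_2,\qquad v=e_2,\qquad w=(1-\varepsilon^s)e_1.$$
The first property follows from $y_1\le(1-|y_2|^s)^{1/s}\le1-|y_2|^s/s$, and the second is immediate. For $r=2$, take
$$g_0=2^{1-1/s}-y_1-y_2,\quad u_0=\tfrac12(y_1-y_2),\quad v=e_1-e_2,\quad w=(2^{-1/s}-C\varepsilon^2)(e_1+e_2).$$
Both properties hold because the planar $\ell_s$ ball is strictly convex and has finite positive curvature at $2^{-1/s}(1,1)$.

Put $\varepsilon=c_0T^{-1/(p+3r-2)}$ and use the $n=\lceil c\varepsilon^{-p}\rceil$ contexts of Assumption 3(b). For large $T$ we have $n\le T$. With $r^*=r/(r-1)\ge2$, apply Lemma 5 to
$$g=\kappa g_0,\qquad u=\kappa\delta u_0,\qquad\delta=N^{-1/(2+r^*)}.$$
These losses are admissible for small $\kappa$. Since $u_0$ is bounded and $r\le2$, we have $u^2\le C\kappa\delta^2g$. Young's inequality gives
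$$Mu-g/2\le C\kappa(\delta|M|)^{r^*}\le C\kappa\delta^{r^*}M^2.$$
Hence $aa'N\le C\kappa^2$, which is small enough.

The comparator gains at least $\kappa(\delta\varepsilon-C_1\varepsilon^r)$ per round. We have
$$2+r^*=\frac{3r-2}{r-1},\qquad\frac1N\ge\frac nT\ge c\,c_0^{-(p+3r-2)}\varepsilon^{3r-2}.$$
For small $c_0$, it follows that $\delta\ge2C_1\varepsilon^{r-1}$. Lemma 5 gives regret at least $cT\varepsilon^r$, which is of order $T^{(p+2r-2)/(p+3r-2)}$. Taking $r=2$ and $r=q$ yields the first two exponents.

For the third, take $\varepsilon=c_0T^{-1/p}$ with $c_0$ small enough that Assumption 3(b) supplies $T$ contexts. Present each context once, with loss $\frac12-\kappa\sigma_tu_0$ for independent uniform signs $\sigma_t$. The learner's expected loss is $T/2$, while some policy has loss $T/2-\kappa\varepsilon T$. The regret is therefore at least $cT^{(p-1)/p}$. ∎
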